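\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\hSe}{\hat\Sigma_\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lk}{\lesssim_\kappa}

\begin{document}

\title{\Large Sharp Factor Identification under Arbitrary Missingness Patterns\\ and Arbitrary Factor Strengths}
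\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which factors of a high-dimensional factor model can be counted from incomplete data. The observation pattern may be any zero--one matrix $B$ whose density does not vanish too quickly, and the loadings are delocalized and unrelated to the pattern. We show that a factor with eigenvalue $\rho$ can be counted once $\rho\|\Se^{-1}B\|>d$, where $\Se$ is the diagonal noise covariance and $d$ is the dimension. Our estimator reaches this threshold with unknown noise variances and sub-Gaussian data. The factor strengths are unrestricted, so pervasive factors may coexist with factors close to the threshold. For every pattern of positive density, a matching lower bound shows that no estimator can detect a weaker factor in Gaussian noise. The missingness-adaptive thresholding estimator of Zeng, Zeng and Zhu (2026) is known to be consistent for diagonal covariance matrices and independent deletions. We show that it diverges in the presence of one pervasive factor.
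\end{abstract}

\section{Introduction}

A factor analysis of a large panel begins with a choice of the number of factors. When the data are complete and the dimension $d$ is comparable to the sample size $n$, a factor is visible in the sample spectrum once its strength passes the phase transition of \cite{bbp}. Real panels are incomplete, and their gaps are structured: units enter late or drop out, and series are recorded at different frequencies. They also mix factors of very different strengths, such as a market factor with an eigenvalue of order $d$ and further factors with eigenvalues of order one.

\cite{zzz} proposed the Missingness-Adaptive Thresholding Estimator (MATE), which counts the eigenvalues of the zero-filled sample covariance matrix beyond the noise edge. Their Theorems 3.1--3.3 prove consistency for Gaussian data, a known edge, and entries deleted independently at feature-specific or sample-specific rates. These theorems rest on their identity (3.3), which is derived for a diagonal population covariance, that is, for uncorrelated features. Two obstacles appear when factors are shared by many features. First, masking turns part of a strong factor into additional noise, which moves the edge and can hide weak factors. Second, a structured mask destroys low rank, so one factor can produce many outlying eigenvalues.

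This paper makes three contributions. First, we give an identification threshold for an arbitrary observation pattern. It depends on the pattern through one operator norm, and it is not affected by the other factors. Second, we construct an estimator that attains this threshold for all factor strengths, with unknown heteroscedastic noise and non-Gaussian data (Theorem~\ref{thm:main}). Third, we prove that the threshold cannot be improved by any estimator, for any pattern of positive density (Theorem~\ref{thm:lower}). To our knowledge, the sharp threshold had not been attained for general patterns. Nor had it been attained, even under homogeneous missingness, when weak and pervasive factors are both present. In the diagonal setting of \cite{zzz}, the same procedure recovers all spikes, including those below their threshold (Corollary~\ref{cor:diag}).

\paragraph{Organization} Section~\ref{sec:model} states the model, reviews earlier work and defines identifiable factors. Section~\ref{sec:est} contains the estimator and the main results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

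\section{Model setting}\label{sec:model}

\paragraph{Notations} For a matrix $A$, let $s_a(A)$ be its $a$-th largest singular value and $P_A$ the orthogonal projector onto its column space. Its operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\breve A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The Hadamard product is $\circ$, the all-ones vector is $\mathbf 1$, and $\sharp$ denotes cardinality. We put
\[
N=n+d,\qquad \omega=\exp(\sqrt{\log n}).
\]
Thus $\omega$ grows faster than every power of $\log n$.

\subsection{High-dimensional factor model}

The complete data matrix is
\begin{equation}\label{model}
X=\Lambda F+\Se^{1/2}e\in\RR^{d\times n},
\end{equation}
with loadings $\Lambda\in\RR^{d\times r}$ of rank $r$, factors $F\in\RR^{r\times n}$ and standardized noise $e$. Let $\rho_1\ge\dots\ge\rho_r>0$ be the nonzero eigenvalues of $\Lambda\Lambda^\top$. They may coincide, and they may depend on $n$ in any way.

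\begin{assumption}\label{a:dim}
The rank $r\ge0$ is fixed and unknown, and $d/n\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:noise}
The matrices $F$ and $e$ are independent. Each has i.i.d.\ entries from a fixed sub-Gaussian law with mean zero and variance one. The matrix $\Se=\diag(\sigma_1^2,\dots,\sigma_d^2)$ is unknown, and $\omega^{-1}\le\sigma_i^2\le\omega$.
\end{assumption}

\subsection{Missing data}

\subsubsection{Formulation}

We observe a mask $B=[b_{ij}]\in\{0,1\}^{d\times n}$ and $X^o=X\circ B$. The triple $(\Lambda,B,\Se)$ may be random, but it is independent of $(F,e)$. The bounds imposed on it need only hold with probability tending to one.

\begin{assumption}\label{a:mask}
At least $dn/\omega$ entries are observed.
\end{assumption}

No other condition is placed on the shape of $B$. It may be deterministic, disconnected, or have empty rows and columns.

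\begin{assumption}\label{a:load}
The diagonal entries of $P_\Lambda$ are at most $\omega/d$, and one of the following holds:
\begin{itemize}
\item[(i)] given $(B,\Se)$, the rows of $\Lambda$ are exchangeable;
\item[(ii)] given $\Lambda$, the pairs $(\text{row $i$ of }B,\ \sigma_i)$, $1\le i\le d$, are exchangeable.
\end{itemize}
\end{assumption}

Some condition of this kind is needed, since otherwise a factor could be supported on unobserved features. Case (i) covers any fixed mask with loadings that have i.i.d.\ Gaussian rows or uniformly distributed singular vectors. Case (ii) covers any fixed delocalized $\Lambda$ with equal or i.i.d.\ noise variances, when entries are deleted independently at homogeneous, sample-specific or i.i.d.\ feature-specific rates.

\subsubsection{Existing methods}

Sharp spectral transitions under missingness are known for random masks and bounded spikes. \cite{nad} and \cite{dls} treat delocalized signals. \cite{clyz} treat spikes carried by a fixed number of features, under feature-specific Bernoulli masks. The selection rules of \cite{jms} and \cite{chenli} require factors that dominate the noise. \cite{baing} and \cite{xp} allow structured patterns, with strong factors whose number is known or consistently estimated. \cite{bao} and \cite{landa} allow unknown variance profiles, but they require the mean of the observed matrix to have low rank, which fails under a general mask.

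The closest work concerns the inhomogeneous spiked Wigner model, since a missing entry can be viewed as an entry with infinite noise variance. For known block-constant variances and bounded signals, a threshold given by the operator norm of the inverse variances appears in \cite{gkkz}. A spectral method for it was proposed by \cite{pkk} and analyzed by \cite{mkk} and \cite{bcsv}; see \cite{zm} for rectangular matrices with separable noise. \cite{dk} prove lower bounds for general profiles and leave open whether the spectral method remains optimal there. Our threshold is the rectangular form of the one in this literature. What we add is that it can be attained for counting factors, with no block structure, with unknown variances, and next to factors of unbounded strength.

\subsection{Identifiable factors}

\begin{definition}
Let $W=\Se^{-1}B$. The \emph{effective strength} of the $k$-th factor is
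\begin{equation}\label{theta}
\theta_k=\rho_k\|W\|/d .
\end{equation}
Put $r_*(t)=\sharp\{k:\theta_k>t\}$. The number of \emph{identifiable factors} is $r_*=r_*(1)$.
\end{definition}

\begin{example}\label{ex:mcar}
Let $b_{ij}\sim{\rm Bernoulli}(p_iq_j)$ independently, with $p_i,q_j,\sigma_i$ bounded away from zero and infinity. Then $\|W-\EE W\|=O_p(\sqrt n)$, so to first order the condition $\theta_k>1$ reads
\[
\rho_k\Big(\frac1d\sum_i\frac{p_i^2}{\sigma_i^4}\Big)^{1/2}\Big(\frac1n\sum_jq_j^2\Big)^{1/2}>\sqrt\gamma .
\]
For a homogeneous rate $p$ and $\Se=\sigma^2I$, this is the known transition $\rho_k>\sigma^2\sqrt\gamma/p$ \citep{nad}. The finding of \cite{zzz} that homogeneous missingness leaves the threshold unchanged therefore does not extend to delocalized loadings.
\end{example}

\begin{example}\label{ex:stair}
Let $\Se=\sigma^2I$ and let a fraction $p$ of the entries be observed. Then $p\sqrt{dn}\le\|B\|\le\sqrt{pdn}$, so the critical $\rho$ lies asymptotically between $\sigma^2\sqrt{\gamma/p}$ and $\sigma^2\sqrt\gamma/p$. Homogeneous missingness is thus a least favorable pattern. For steady attrition, $b_{ij}=\mathbf 1\{j/n\le i/d\}$, the numbers $s_a(B)/\sqrt{dn}$ converge to the singular values $2/\{(2a-1)\pi\}$ of the Volterra operator. The critical value is then $(\pi/2)\sigma^2\sqrt\gamma$, against $2\sigma^2\sqrt\gamma$ when half of the entries are deleted at random.
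\end{example}

\section{Estimating the number of factors}\label{sec:est}

\subsection{A warm-up case: homogeneous missingness}

MATE is the number of eigenvalues of $X^oX^{o\top}/n$ above $v+\epsilon_n$, where $v$ is the noise edge and $\epsilon_n=o(1)$. Its consistency does not survive a pervasive factor, whatever constant is used for $v$.

\begin{proposition}\label{prop:mate}
Let $F$ and $e$ be Gaussian, $\Se=\sigma^2I$, and $b_{ij}$ i.i.d.\ ${\rm Bernoulli}(p)$ with $0<p<1$. Let $r=1$ and let all entries of $\Lambda$ have a fixed modulus $a>0$. For every fixed $v$ and every $\epsilon_n=o(1)$, MATE tends to infinity in probability.
\end{proposition}

\subsection{General missingness and anisotropic noise}

Our estimator first fits the strong factors and replaces the fitted component by fresh noise. This removes them while preserving the covariance of the noise. It then forms a matrix in which the $k$-th remaining factor leaves outliers at the points $\theta_k\{s_a(W)/\|W\|\}^2$, $a\ge1$, that exceed one. Under the attrition pattern of Example~\ref{ex:stair}, for instance, a factor with $\theta_k=30$ leaves outliers at $30$, $30/9$ and $30/25$. The ratios can be estimated, so the factors can be peeled off one at a time.

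The tuning sequences depend only on $n$:
\[
\eta=\omega^{-10},\qquad \kappa_m=\omega^{(\log\log n)^m}\quad(m\ge1),\qquad x_0=1+1/\omega .
\]
For matrices $U,V$ with equally many columns, let $\cT(U,V)$ be the linear space of all matrices $UA^\top+CV^\top$. For such a space $\cT$ and a positive diagonal matrix $D$, define the weighted least-squares fit
\begin{equation}\label{fit}
\Pi_{D,\cT}Y=\operatorname*{argmin}_{Z\in\cT}\big\|D^{1/2}\{B\circ(Y-Z)\}\big\|_F .
\end{equation}
It uses only the observed entries of $Y$.

\medskip
\noindent\textbf{Algorithm 1.} \textbf{Input:} $X^o$ and $B$.
\begin{description}
\item[Step 1.] Relabel the features uniformly at random. Extract from $B$ the well-connected blocks of Lemma~\ref{l:trim}. Run Steps 2--5 on each block, with $X$ and $B$ denoting the restrictions to that block.

\item[Step 2.] With $D_1=\diag(B\mathbf 1)$ and $D_2=\diag(B^\top\mathbf 1)$, compute
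\begin{equation}\label{pilot}
\hat L\in\operatorname*{argmin}_L\ \tfrac12\|B\circ(X-L)\|_F^2+\kappa_1n^{-1/2}\|D_1^{1/2}LD_2^{1/2}\|_* .
\end{equation}
Let $m\ge2$ be the least integer such that $n^{-1/2}\hat L$ has no singular value in $(\kappa_m,\kappa_{m+1}]$. Let $h$ be the number of its singular values above $\kappa_m$, let $\hat U,\hat V$ contain the corresponding singular vectors, and put $\hat\cT=\cT(\hat U,\hat V)$.

\item[Step 3.] Let $\hat\sigma_i^2$ be the mean square of the observed entries in row $i$ of $X-\Pi_{I,\hat\cT}X$, and let $\hSe=\diag(\hat\sigma_i^2)$. Draw a matrix $G$ of independent random signs and set
\[
\tilde X=B\circ\big\{X-\Pi_{\hSe^{-1},\hat\cT}(X-\hSe^{1/2}G)\big\}.
\]

\item[Step 4.] Put $\hat W=\hSe^{-1}B$, $Y=\hSe^{-1}\tilde X/\|\hat W\|^{1/2}$ and $\hat\Gamma=\diag(\hat W\mathbf 1,\hat W^\top\mathbf 1)/\|\hat W\|$. For $x\ge x_0$, let $\hat\nu(x)$ be the number of negative eigenvalues of
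\[
H(x)=xI-\sqrt x\,\breve Y+\hat\Gamma .
\]

\item[Step 5.] Put $\hat\beta_a=\{s_a(\hat W)/\|\hat W\|\}^2$, $\hat b=\sum_a\hat\beta_a$, $\delta_l=(3\hat b)^l/\kappa_1$, and
\[
\hat\chi(t,x)=\sum_a(t\hat\beta_a-x)_+,\qquad R_1(x)=\int_x^\infty\hat\nu(y)\,{\rm d}y .
\]
For $l=1,2,\dots$, if $R_l\le\delta_l$ on $[x_0,\infty)$, stop and record $h+l-1$. Otherwise set $t_l=\sup\{x\ge x_0:R_l(x)>\delta_l\}$ and $R_{l+1}=R_l-\hat\chi(t_l,\cdot)$.
\end{description}
\textbf{Output:} $\hat r$, the largest value recorded over the blocks. (Set $\hat r=0$ if a step is undefined or Step 5 needs more than $d$ rounds.)
\medskip

The jumps of $\hat\nu$ solve a quadratic eigenvalue problem in $\sqrt x$. The algorithm therefore involves only convex programs, least-squares problems and eigenvalue problems of polynomial size.

\begin{theorem}\label{thm:main}
Under model \eqref{model} and Assumptions \ref{a:dim}--\ref{a:load},
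\[
\lim_{n\to\infty}\PP\big\{r_*(1+3/\omega)\le\hat r\le r_*\big\}=1 .
\]
In particular, $\PP\{\hat r=r_*\}\to1$ if no $\theta_k$ lies in $(1,1+3/\omega]$. Moreover, with probability tending to one, $|\hat\sigma_i^2-\sigma_i^2|\le\omega^{-2}$ for all features retained in Step 1.
\end{theorem}

\begin{remark}
Several ingredients are borrowed. Step 1 uses recursive spectral partitioning \citep{kvv}, and \eqref{pilot} uses the weighted trace norm of \cite{ss}. The matrix $H(x)$ is a dense analogue of the Bethe Hessian, which \cite{skz} used for rank estimation under uniform sampling. At $x=1$ it corresponds to the matrix of \cite{pkk}. Under homogeneous missingness and isotropic noise, with $h=0$ and $\hSe$, $\hat\Gamma$, $\|\hat W\|$ replaced by their first-order values, the number of negative eigenvalues of $H(1)$ is MATE with $v=p\sigma^2(1+\sqrt\gamma)^2$ and $\epsilon_n=0$.
\end{remark}

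\subsection{Optimality of the threshold}

Remark 3.2 of \cite{zzz} compares different cutoffs for one statistic. The next bound applies to all estimators, and to each mask separately.

\begin{theorem}\label{thm:lower}
Fix $c,\delta\in(0,1)$ and suppose that Assumption~\ref{a:dim} holds with Gaussian factors and noise. Let $B$ and $\Se$ be deterministic and known, with at least $c\,dn$ observed entries and $c\le\sigma_i^2\le1/c$. Let $\PP_n$ be the law of $X^o$ for an arbitrary $\Lambda$. Let $\PP_n^+$ be its law for the loadings $(\Lambda,\sqrt{\rho/d}\,u)$, where $u$ is an independent vector of i.i.d.\ random signs and
\[
\rho\|W\|/d\le1-\delta .
\]
Then $\PP_n(A_n)\to0$ implies $\PP_n^+(A_n)\to0$. Consequently, any estimator $\tilde r$, randomized or not, with $\PP_n\{\tilde r=k\}\to1$ also has $\PP_n^+\{\tilde r=k\}\to1$.
\end{theorem}

When $\Lambda$ is empty, both models satisfy Assumptions \ref{a:dim}--\ref{a:load}. Hence the constant $1$ in the definition of $r_*$ cannot be lowered for any mask of positive density.

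\subsection{A special case: diagonal spikes}

A Gaussian factor that loads on one feature only changes the variance of that feature. Such factors can be counted from Step 3, also when shared factors are present.

\begin{corollary}\label{cor:diag}
Suppose that Assumption~\ref{a:dim} holds with Gaussian factors and noise, and that $\Se=\sigma^2I$ with $\sigma$ fixed. Let $b_{ij}\sim{\rm Bernoulli}(p_iq_j)$ independently, with $p_i,q_j\in[c,1]$ for a fixed $c>0$. Let $\Lambda=(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ satisfies Assumption~\ref{a:load}(i), and $\Lambda_2\Lambda_2^\top$ is deterministic and diagonal with $r_2$ nonzero entries, all in $[c,1/c]$. Define $\theta_k$ and $r_*$ from the loadings $\Lambda_1$ and the noise covariance $\sigma^2I+\Lambda_2\Lambda_2^\top$. If no $\theta_k$ lies in $(1,1+3/\omega]$, then with probability tending to one,
\[
\hat r+\sharp\big\{i:\hat\sigma_i^2>\operatorname{median}(\hat\sigma_1^2,\dots,\hat\sigma_d^2)+1/\omega\big\}=r_*+r_2 .
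\]
\end{corollary}

With $\Lambda_1$ empty, this is the setting of Theorems 3.1--3.3 of \cite{zzz}. The estimate then equals the full rank $r$, whereas MATE counts only the spikes above a phase transition.

\section{Conclusion and discussion}\label{sec:disc}

For delocalized loadings unrelated to the observation pattern, the effect of missingness on factor identification is summarized by $\|\Se^{-1}B\|$. Unknown noise variances and additional strong factors do not change the threshold.

Several restrictions remain. First, the results are asymptotic. The tuning sequences were chosen for the proofs, and we make no claim about finite samples. Second, the mask is independent of the factors and the noise, and the noise covariance is diagonal. Third, we treat delocalized loadings and single-feature loadings, but not intermediate cases such as the finite blocks of \cite{clyz}. Finally, a growing number of factors and polynomially sparse masks are not covered, and the lower bound requires positive density.

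\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Main Results}

\paragraph{Conventions} After the relabeling in Step 1, case (i) of Assumption~\ref{a:load} always holds. Indeed, in case (ii) we may first permute the features of $(B,\Se)$ uniformly without changing the joint law. After relabeling, $\Lambda$ and $(B,\Se)$ have then been permuted independently. By conditioning, we may thus assume that $B$ and $\Se$ are deterministic, and that $\Lambda$ is a deterministic matrix with its rows in uniformly random order. All bounds below are uniform in these deterministic objects and hold for large $n$.

Put $\tau_k=\rho_k/d$ and $T=\diag(\tau_k)$. The singular value decomposition of $\Lambda$ gives
\[
X=M+E,\qquad M=UT^{1/2}V^\top,\qquad E=\Se^{1/2}e .
\]
Here the rows of $U$ satisfy $\sum_{i\le d}u_iu_i^\top=dI_r$ and $\|u_i\|^2\le\omega$. The rows $v_j$ of $V$ are independent, sub-Gaussian and isotropic.

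We write $a\lesssim b$ if $a\le\omega^Cb$ for a constant $C$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-1/2})$. Put $\zeta=n^{-1/1000}$ and $g=\eta^4/2$. For fixed $m$ and $C$,
\begin{equation}\label{scales}
\omega^C=o(\kappa_1),\qquad\kappa_m^C=o(\kappa_{m+1}),\qquad\kappa_m=n^{o(1)} .
\end{equation}

When we work on one block, all matrices are restricted to it, $\Omega$ is its set of observed positions, and $\theta_k=\tau_k\|W\|$ is computed from the restricted $W$. All row and column sums of $B$ then lie in $[\eta N,N]$. By Lemma~\ref{l:avg} and standard sub-Gaussian bounds \citep[Theorem 4.4.5]{ver}, w.h.p.
\begin{equation}\label{basic}
\begin{gathered}
n\lesssim\|W\|\lesssim n,\qquad \sqrt n\lesssim s_k(U),\,s_k(V)\lesssim\sqrt n\quad(k\le r),\\
\max_j\|v_j\|^2\le\omega,\qquad\|B\circ E\|+\|B\circ G\|\lesssim\sqrt n .
\end{gathered}
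\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mate}]
Fix $k$, and choose $t$ with $\gamma p(1-p)a^2t>v+1$. Realize the factors as an infinite i.i.d.\ sequence, condition on it, and take the first $k$ indices $j$ with $f_j^2\ge t$. Let $f\in\RR^k$ collect these values. By the law of large numbers, the Gram matrix of the corresponding columns of $n^{-1/2}X^o$ converges in probability to
\[
\gamma p^2a^2ff^\top+\gamma\diag\{p(1-p)a^2f_j^2+p\sigma^2\}\succ(v+1)I_k .
\]
By interlacing, MATE is at least $k$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (a)--(e) concern one block.

\medskip\noindent\emph{(a) Separation of scales.}
By Lemma~\ref{l:pilot}, $\|\hat L-M\|\le\kappa_2\sqrt n$ w.h.p. At most $r$ singular values of $n^{-1/2}\hat L$ then exceed $\kappa_2$, so $m\le r+2$ and $h\le r$. By \eqref{basic}, $n\sqrt{\tau_k}\lesssim s_k(M)\lesssim n\sqrt{\tau_k}$. Weyl's inequality and \eqref{scales} give
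\begin{equation}\label{adm}
n\tau_h\ge\kappa_{m+1},\qquad n\tau_{h+1}\le\kappa_m^3,
\end{equation}
where $\tau_0=\infty$ and $\tau_{r+1}=0$.

Fix a deterministic pair $(m,h)$ in this range that satisfies \eqref{adm}, and argue on the event that it is selected. The probability estimates below involve only this pair and the true parameters, and are not conditioned on the selection. A union bound over the boundedly many pairs therefore suffices.

Put $\kappa=\kappa_m$ and $\vartheta=\kappa_{m+1}^{-1/2}$. Write $a\lk b$ if $a\le\kappa^Cb$ for a constant $C$, and write $O_\kappa(b)$ for a term whose operator norm is $\lk b$. By \eqref{scales}, $\kappa^C\vartheta\to0$ and $n^{-c}\le\vartheta$ for all fixed $C,c>0$.

Split $U=(U_s,U_w)$, $V=(V_s,V_w)$ and $M=M_s+M_w$ according to $k\le h$ and $k>h$. By \eqref{adm},
\[
s_h(M_s)\gtrsim\sqrt n/\vartheta,\qquad\|M_w\|\lk\sqrt n,\qquad\max_{i,j}|(M_w)_{ij}|\lk n^{-1/2}.
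\]
The rank-$h$ truncation of $\hat L$ is $M_s+O_\kappa(\sqrt n)$, and it is annihilated by $I-P_{\hat U}$. Hence $\|(I-P_{\hat U})M_s\|\lk\sqrt n$. Dividing by $s_h(M_s)$, and arguing in the same way for $V$, we get
\begin{equation}\label{angles}
\|P_{\hat U}-P_{U_s}\|=\|(I-P_{\hat U})P_{U_s}\|\lk\vartheta,\qquad\|P_{\hat V}-P_{V_s}\|\lk\vartheta .
\end{equation}
Let $\cP$ and $\hat\cP$ be the orthogonal projectors onto $\cT=\cT(U_s,V_s)$ and $\hat\cT$; both vanish if $h=0$. Since $M_s=M_sP_{V_s}$ has rank $h$,
\begin{equation}\label{second}
\|\hat\cP^\perp M_s\|_F=\|(I-P_{\hat U})M_sP_{V_s}(I-P_{\hat V})\|_F\lk\vartheta\sqrt n .
\end{equation}
This bound does not involve $\tau_1$.

\medskip\noindent\emph{(b) The least-squares fit.}
Let $D\in\{I,\Se^{-1}\}$, and let $\hat D$ be any diagonal matrix with $\|\hat D-D\|\lk\vartheta$. Write $\Pi=\Pi_{D,\cT}$, $\hat\Pi=\Pi_{\hat D,\hat\cT}$ and $\mathcal BZ=D(B\circ Z)$. By Lemma~\ref{l:inj}, the operator $\mathcal A=\cP\mathcal B\cP+\cP^\perp$ satisfies $\|\mathcal A^{-1}\|\lesssim1$ with respect to the Frobenius norm. The normal equations give $\Pi=\mathcal A^{-1}\cP\mathcal B$.

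For every matrix $Z$ we have $\|\cP Z\|_F\le\sqrt{2h}\|Z\|$ and
\[
(\hat\cP-\cP)Z=(P_{\hat U}-P_{U_s})Z(I-P_{V_s})+(I-P_{\hat U})Z(P_{\hat V}-P_{V_s}).
\]
The right side has rank at most $4h$, so \eqref{angles} gives $\|(\hat\cP-\cP)Z\|_F\lk\vartheta\|Z\|$. The analogue $\hat{\mathcal A}$ of $\mathcal A$ for $(\hat D,\hat\cT)$ is therefore invertible, with $\|\hat{\mathcal A}^{-1}-\mathcal A^{-1}\|\lk\vartheta$. It follows that, for every $Z$,
\begin{equation}\label{stab}
\|\Pi Z\|_F\lesssim\|\cP\mathcal BZ\|_F\lesssim\|B\circ Z\|,\qquad\|\hat\Pi Z-\Pi Z\|_F\lk\vartheta\|B\circ Z\| .
\end{equation}

Since $\hat\Pi$ fixes $\hat\cT$, \eqref{second} and \eqref{stab} yield $\|M_s-\hat\Pi M_s\|_F\lk\vartheta\sqrt n$. Next, the $j$-th column of $U_s^\top\mathcal BM_w$ is
\[
\Big(\sum_ib_{ij}D_{ii}\,u_{s,i}u_{w,i}^\top\Big)T_w^{1/2}v_{w,j},\qquad T_w=\diag(\tau_{h+1},\dots,\tau_r).
\]
The sum in parentheses is an off-diagonal block of the matrix in Lemma~\ref{l:avg}, so the column has norm $\lk n^{0.6}n^{-1/2}$. The same bound holds for each row of $(\mathcal BM_w)V_s$. Hence
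\[
\|\cP\mathcal BM_w\|_F\lesssim n^{-1/2}\big(\|U_s^\top\mathcal BM_w\|_F+\|(\mathcal BM_w)V_s\|_F\big)\lk n^{0.1}.
\]
Also $\|B\circ M_w\|\le\|M_w\|_F\lk\sqrt n$. Applying \eqref{stab} to $M_w$ and $E$, we obtain
\begin{equation}\label{resid}
X-\hat\Pi X=M_w+E-\Pi E+\Delta,\qquad\|\Delta\|_F\lk\vartheta\sqrt n .
\end{equation}

\medskip\noindent\emph{(c) Noise variances and refilling.}
Take $D=\hat D=I$, and let $\mathbf e_i$ denote the coordinate vectors. As $\mathcal A$ is self-adjoint and commutes with $\cP$,
\[
(\Pi E)_{ij}=\langle\mathcal A^{-1}\cP(\mathbf e_i\mathbf e_j^\top),B\circ E\rangle .
\]
By \eqref{basic}, $\|\cP(\mathbf e_i\mathbf e_j^\top)\|_F\lesssim n^{-1/2}$. Hoeffding's inequality, conditional on $(U,V)$, gives $\max_{i,j}|(\Pi E)_{ij}|\lesssim n^{-1/2}$ w.h.p. Thus every row of $M_w-\Pi E+\Delta$ has norm $\lk\vartheta\sqrt n$. Every row has at least $\eta N$ observed entries. By Bernstein's inequality, w.h.p.\ the mean square of the observed $e_{ij}$ in each row is within $\zeta$ of one. The triangle inequality in \eqref{resid} now gives
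\begin{equation}\label{var}
\max_i|\hat\sigma_i-\sigma_i|\lk\vartheta ,
\end{equation}
which proves the last claim of the theorem.

We may therefore take $D=\Se^{-1}$ and $\hat D=\hSe^{-1}$ in (b). Let $\mathcal Q$ be the orthogonal projector of $\RR^\Omega$ onto $\{\Se^{-1/2}(B\circ Z):Z\in\cT\}$. By \eqref{fit}, $\Se^{-1/2}(B\circ\Pi Z)=\mathcal Q\{\Se^{-1/2}(B\circ Z)\}$. Hence \eqref{stab} and \eqref{resid} give
\begin{equation}\label{refill}
\tilde X=B\circ M_w+\Se^{1/2}\xi+O_\kappa(\vartheta\sqrt n),\qquad\xi=\mathcal Q^\perp(B\circ e)+\mathcal Q(B\circ G).
\end{equation}
The projector $\mathcal Q$ is a function of $(U,V)$. Given $(U,V)$, the vector $\xi\in\RR^\Omega$ thus has mean zero and covariance $\mathcal Q^\perp+\mathcal Q=I$. Put
\begin{equation}\label{H0}
\Xi=\frac{\Se^{-1/2}\xi}{\|W\|^{1/2}},\qquad\Gamma=\frac{\diag(W\mathbf 1,W^\top\mathbf 1)}{\|W\|},\qquad H_0(x)=xI-\sqrt x\,\breve\Xi+\Gamma .
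\end{equation}
By \eqref{basic} and \eqref{stab}, $\|\Xi\|\lesssim1$. By \eqref{var} and \eqref{refill}, $\hat\Gamma=\Gamma+O_\kappa(\vartheta)$ and
\begin{equation}\label{Yexp}
Y=\frac{W}{\|W\|}\circ(U\Theta V^\top)+\Xi+O_\kappa(\vartheta),\qquad\Theta=\diag\big(0,\dots,0,\sqrt{\theta_{h+1}},\dots,\sqrt{\theta_r}\big),
\end{equation}
where $\|\Theta\|\lk1$.

\medskip\noindent\emph{(d) Counting negative eigenvalues.}
Put $\beta_a=\{s_a(W)/\|W\|\}^2$ and $\nu(x)=\sharp\{(k,a):k>h,\ \theta_k\beta_a>x\}$. We claim that w.h.p., for some $\delta\lk\vartheta$,
\begin{equation}\label{count}
\nu(x+\delta)\le\hat\nu(x)\le\nu(x-\delta)\qquad\text{for all }x\ge x_0 .
\end{equation}
Choose $x_1=\kappa^C$ larger than $\|Y\|^2$ and $\theta_{h+1}$. For $x>x_1$, the matrix $H(x)$ is positive definite and $\nu(x)=0$, so \eqref{count} holds.

For $x\in[x_0,x_1]$, apply Lemma~\ref{l:had} with $A=W/\|W\|$ to \eqref{Yexp}. This gives
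\[
H(x)=H_1(x)-\sqrt x\,QJQ^\top,\qquad H_1(x)=H_0(x)+O_\kappa(\vartheta).
\]
Here $J$ is diagonal with entries $\pm\sqrt{\theta_k\beta_a}$ for $k>h$ and $a\le K$. The matrix $Q$ is a function of $(U,V)$ with $2K(r-h)\lesssim\zeta^{-2}$ orthonormal columns. By Lemma~\ref{l:noise}, $H_1(x)$ is positive definite and
\[
S:=xQ^\top H_1(x)^{-1}Q=I+O_\kappa(\vartheta).
\]
By Sylvester's law of inertia, $\hat\nu(x)$ is the number of eigenvalues of $\sqrt xH_1^{-1/2}QJQ^\top H_1^{-1/2}$ above one. This equals the number of eigenvalues of $S^{1/2}JS^{1/2}=J+O_\kappa(\vartheta)$ above $\sqrt x$. Pairs with $a>K$ have $\theta_k\beta_a\lk\zeta^2$ and do not contribute to $\nu$ on $[1,\infty)$. Weyl's inequality proves \eqref{count}.

\medskip\noindent\emph{(e) Peeling.}
We have $\sum_a\beta_a=\|W\|_F^2/\|W\|^2\lesssim1$, and so $\nu(1)\lk1$. Since $\hat W=\hSe^{-1}\Se W$, \eqref{var} gives $\hat\beta_a=\beta_a\{1+O_\kappa(\vartheta)\}$. Thus $1\le\hat b\lesssim1$, and $2\delta_l\le1/\omega$ for $l\le r+1$. Integrating \eqref{count} over $[x,\infty)$ shows that $R_1(x)$ is within $\delta\nu(1)\lk\vartheta$ of $\sum_{k>h}\sum_a(\theta_k\beta_a-x)_+$. Replacing $\beta_a$ by $\hat\beta_a$ costs $O_\kappa(\vartheta)$. Therefore
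\begin{equation}\label{ind}
\sup_{x\ge x_0}\Big|R_l(x)-\sum_{k\ge h+l}\hat\chi(\theta_k,x)\Big|\le\delta_l
\end{equation}
holds for $l=1$.

Suppose that \eqref{ind} holds for some $l$, and put $\theta=\theta_{h+l}$, with $\theta_{r+1}=0$. The sum in \eqref{ind} vanishes for $x\ge\theta$, and it is at least $\theta-x$ because $\hat\beta_1=1$. Hence, on $[x_0,\infty)$,
\[
R_l(x)\le\delta_l\ \text{ if }x\ge\theta,\qquad R_l(x)>\delta_l\ \text{ if }x<\theta-2\delta_l .
\]
If the algorithm stops in round $l$, then $\theta\le x_0+2\delta_l\le1+2/\omega$. If it continues, then $\theta>x_0$ and $\theta-2\delta_l\le t_l\le\theta$. In that case \eqref{ind} holds for $l+1$, because $\hat\chi(\cdot,x)$ is $\hat b$-Lipschitz and $\delta_l+2\hat b\delta_l\le\delta_{l+1}$.

The algorithm thus stops by round $r-h+1$. Also $\theta_k>2$ for $k\le h$, by \eqref{adm}. The recorded value therefore lies between $\sharp\{k:\theta_k>1+2/\omega\}$ and $\sharp\{k:\theta_k>1\}$.

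\medskip\noindent\emph{(f) Combining the blocks.}
There are at most $1/\eta=n^{o(1)}$ blocks, so the above holds for all of them with probability tending to one. Let $W$ again denote the full matrix, and let $W_c$ be its blocks. Then $\|W\|\ge\mathbf 1^\top W\mathbf 1/\sqrt{dn}\ge\omega^{-2}\sqrt{dn}$. By Lemma~\ref{l:trim}, the part of $W$ outside the blocks has Frobenius norm at most $\omega\sqrt{2\eta}N=\sqrt2\,\omega^{-4}N$. Hence
\[
(1-C\omega^{-2})\|W\|\le\max_c\|W_c\|\le\|W\| .
\]
Since $(1+3/\omega)(1-C\omega^{-2})>1+2/\omega$, taking the maximum over the blocks proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the conditional second moment method; see \cite{perry}. Both laws arise from the case $r=0$ by adding the same independent matrix $B\circ(\Lambda F)$. It is therefore enough to treat $r=0$ and tests with values in $[0,1]$.

Put $\tau=\rho/d$, let $f\sim\mathcal N(0,I_n)$ be the added factor, and let $W_f=W\diag(f)$. Define
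\[
\mathcal E=\{f:\ \|W_f\|^2\le(1+\delta)\|W\|^2,\ \|f\|^2\le2n\}.
\]
If $w_j$ are the columns of $W$, then $\EE\|W_fW_f^\top-WW^\top\|_F^2=2\sum_j\|w_j\|^4=O(n^3)$, while $\|W\|^2\ge c^4dn$. Hence $\PP(f\in\mathcal E)\to1$.

Let $\ell(u,f)$ be the likelihood ratio with respect to $\PP_n$ given $(u,f)$, and let $\bar\ell=\EE_{u,f}[\ell(u,f)\mathbf 1_{\mathcal E}(f)]$. Take an independent copy $(u',f')$ and drop the restriction on $f'$. Gaussian integration gives
\begin{align*}
\EE_{\PP_n}\bar\ell^{\,2}
&\le\EE\,\mathbf 1_{\mathcal E}(f)\exp\Big(\tau\sum_{i,j}W_{ij}u_iu_i'f_jf_j'\Big)
\le\EE\,\mathbf 1_{\mathcal E}(f)\exp\big(\tfrac12\tau^2\|W_ff'\|^2\big)\\
&=\EE\,\mathbf 1_{\mathcal E}(f)\det(I-\tau^2W_f^\top W_f)^{-1/2},
\end{align*}
where the second step uses $\cosh t\le\exp(t^2/2)$. On $\mathcal E$ we have $\tau^2\|W_f\|^2\le1-\delta$ and $\tau^2\|W_f\|_F^2\le2c^{-6}$. Since $-\log(1-t)\le t/\delta$ on $[0,1-\delta]$, the second moment is at most $C=\exp(c^{-6}/\delta)$. For any test $\varphi$ with values in $[0,1]$, the Cauchy--Schwarz inequality gives
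\[
\EE_{\PP_n^+}\varphi\le\PP(f\notin\mathcal E)+(C\,\EE_{\PP_n}\varphi)^{1/2}.
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
By Gaussianity, the data follow \eqref{model} with loadings $\Lambda_1$ and noise covariance $\sigma^2I+\Lambda_2\Lambda_2^\top$. With probability tending to one, all row and column sums of $B$ are of order $n$, and $\|B-\EE B\|=O(\sqrt n)$. As $\EE B$ has rank one, $s_2(D_1^{-1/2}BD_2^{-1/2})=O(n^{-1/2})$. The procedure in Lemma~\ref{l:trim} then deletes nothing and returns one block. Theorem~\ref{thm:main} gives $\hat r=r_*$ and estimates every variance to within $\omega^{-2}$. The median is within $\omega^{-2}$ of $\sigma^2$, so exactly $r_2$ features pass the cutoff.
\end{proof}

\section{Technical lemmas}

\begin{lemma}\label{l:trim}
For every mask $B$ and all large $n$, one can find in polynomial time submatrices (blocks) with pairwise disjoint row sets and pairwise disjoint column sets such that:
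\begin{itemize}
\item[(a)] at most $2\eta N^2$ observed entries lie outside the blocks;
\item[(b)] in each block, all row and column sums are at least $\eta N$, and $\bar B=D_1^{-1/2}BD_2^{-1/2}$ satisfies $s_2(\bar B)\le1-g$.
\end{itemize}
\end{lemma}

\begin{proof}
View $B$ as a bipartite graph on $N$ vertices, and repeat the following as long as possible. If a vertex has degree in $[1,\eta N)$, delete its edges. Otherwise, look for a connected component with $s_2(\bar B)>1-g$. The spectral gap of its normalized Laplacian is $1-s_2(\bar B)<g$. The sweep in Cheeger's inequality \citep[Chapter 2]{chung} finds a vertex set $A$, with at most half the volume of the component, whose boundary has at most $\sqrt{2g}\operatorname{vol}(A)\le\eta^2N\,\sharp A$ edges. Delete these edges.

Each operation removes an edge, so the process ends. The nontrivial final components are induced subgraphs and satisfy (b). Operations of the first kind remove at most $\eta N^2$ edges. For an operation of the second kind, charge $\eta^2N$ to each vertex of $A$. The volume of the component containing a vertex at least halves whenever that vertex is charged. These operations therefore remove at most $2\eta^2N^2\log_2N\le\eta N^2$ edges.
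\end{proof}

The remaining lemmas, except Lemma~\ref{l:free}, refer to one block.

\begin{lemma}\label{l:avg}
For any family of $n^{O(1)}$ deterministic weight vectors $a$ with entries in $[-1,1]$, w.h.p.\ every member satisfies $\|\sum_ia_i(u_iu_i^\top-I_r)\|\le n^{0.6}$. The same holds with $v_j$ in place of $u_i$.
\end{lemma}

\begin{proof}
Extend $a$ by zero outside the block. Each entry of the sum is a centered function of a uniform permutation, and a transposition changes it by at most $4\omega$. By the inequality of \cite{maurey}, it exceeds $t$ in modulus with probability at most $2\exp\{-ct^2/(d\omega^2)\}$. For $v_j$, use Bernstein's inequality for independent sub-exponential variables. A union bound completes the proof.
\end{proof}

The next lemma extends a computation for block profiles \citep[Proposition 3.8]{mkk}.

\begin{lemma}\label{l:had}
Let $A=\sum_as_a\phi_a\psi_a^\top$ be the singular value decomposition of a deterministic matrix with entries of modulus $\lesssim1/n$. Let $K=\sharp\{a:s_a\ge\zeta\}$. Then $K\lesssim\zeta^{-2}$, and w.h.p.\ there are matrices $(\bar U_1,\dots,\bar U_K)$ and $(\bar V_1,\dots,\bar V_K)$, which are functions of $(U,V)$ and have $Kr$ orthonormal columns each, such that
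\[
\|\bar U_a-\diag(\phi_a)U\|\le\zeta,\qquad\|\bar V_a-\diag(\psi_a)V\|\le\zeta,
\]
and, simultaneously for all $\Theta\in\RR^{r\times r}$,
\[
\Big\|A\circ(U\Theta V^\top)-\sum_{a\le K}s_a\bar U_a\Theta\bar V_a^\top\Big\|\lesssim\zeta\|\Theta\| .
\]
\end{lemma}

\begin{proof}
Since $\|A\|_F\lesssim1$, we have $K\lesssim\zeta^{-2}$. For $a\le K$, the entries of $\phi_a=A\psi_a/s_a$ are $\lesssim n^{-1/2}\zeta^{-1}$ in modulus. Let $\Phi=(\diag(\phi_1)U,\dots,\diag(\phi_K)U)$. Lemma~\ref{l:avg}, applied to the rescaled weights $\phi_a\circ\phi_b$, gives
\[
\|\Phi^\top\Phi-I\|\lesssim Kn^{-0.4}\zeta^{-2}\le n^{-1/3}.
\]
Put $(\bar U_1,\dots,\bar U_K)=\Phi(\Phi^\top\Phi)^{-1/2}$, which is within $\zeta$ of $\Phi$. Define $\Psi$ and $\bar V_a$ in the same way.

For $A_K=\sum_{a\le K}s_a\phi_a\psi_a^\top$ we have $A_K\circ(U\Theta V^\top)=\Phi\{\diag(s_a)\otimes\Theta\}\Psi^\top$. Orthonormalizing $\Phi$ and $\Psi$ changes this by $\lesssim\zeta\|\Theta\|$. The remainder is $\sum_{k,l}\Theta_{kl}\diag(U\mathbf e_k)(A-A_K)\diag(V\mathbf e_l)$, whose norm is at most $r^2\omega\zeta\|\Theta\|$.
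\end{proof}

In the next two proofs, Lemma~\ref{l:had} is applied to $A=\bar B$. Then $s_1=1$ and $s_2\le1-g$, and $\phi_1$, $\psi_1$ are proportional to $D_1^{1/2}\mathbf 1$, $D_2^{1/2}\mathbf 1$.

\begin{lemma}\label{l:inj}
W.h.p., $\|Z\|_F\lesssim\|B\circ Z\|_F$ for all $Z\in\cT(U,V)$.
\end{lemma}

\begin{proof}
Write $Z=UA^\top+CV^\top$. Replacing $(A,C)$ by $(A+VR^\top,C-UR)$ for a suitable $R$, we may assume $U^\top D_1C=0$. Put $\tilde A=D_2^{1/2}A$ and $\tilde C=D_1^{1/2}C$. Lemma~\ref{l:avg}, with the columns and rows of $B$ as weights, gives
\[
\|B\circ(UA^\top)\|_F^2\ge(1-\zeta)\|\tilde A\|_F^2,\qquad\|B\circ(CV^\top)\|_F^2\ge(1-\zeta)\|\tilde C\|_F^2 .
\]
The inner product of these two matrices is $\sum_{k,l}(\tilde C\mathbf e_l)^\top\{\bar B\circ(U\mathbf e_k\mathbf e_l^\top V^\top)\}\tilde A\mathbf e_k$. By Lemma~\ref{l:had}, up to an error $\lesssim\zeta\|\tilde A\|_F\|\tilde C\|_F$, it equals
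\[
\sum_{a\le K}s_a\operatorname{tr}(\bar U_a^\top\tilde C\,\bar V_a^\top\tilde A).
\]
The condition $U^\top D_1C=0$ gives $\|\bar U_1^\top\tilde C\|_F\le\zeta\|\tilde C\|_F$. By the Cauchy--Schwarz and Bessel inequalities, the terms with $a\ge2$ total at most $(1-g)\|\tilde A\|_F\|\tilde C\|_F$ in modulus. Hence $\|B\circ Z\|_F^2\ge\frac g2(\|\tilde A\|_F^2+\|\tilde C\|_F^2)$. By \eqref{basic}, the right side is $\gtrsim\|Z\|_F^2$.
\end{proof}

The following bound uses an approximate dual certificate, as in \cite{gross}. For related certificates on deterministic patterns, see \cite{bj} and \cite{lee}.

\begin{lemma}\label{l:pilot}
W.h.p., $\|\hat L-M\|_F\lesssim\kappa_1\sqrt n$, whatever the values of $\tau_1,\dots,\tau_r$.
\end{lemma}

\begin{proof}
Put $\lambda=\kappa_1\sqrt n$ and $Z'=n^{-1}D_1^{1/2}ZD_2^{1/2}$, so that the penalty in \eqref{pilot} is $\lambda\|L'\|_*$. The map $Z\mapsto Z'$ commutes with masking, and it changes Frobenius and nuclear norms by at most a power of $\omega$.

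Let $U_0$ and $V_0$ be the polar factors of $\diag(\phi_1)U$ and $\diag(\psi_1)V$. They are within $2\zeta$ of $\bar U_1$ and $\bar V_1$, and they span the column and row spaces of $M'$. The polar factor of $M'$ is therefore $Q=U_0OV_0^\top$ for some orthogonal $O$. In this proof $\cP$ projects onto $\cT(U_0,V_0)=\{Z':Z\in\cT(U,V)\}$.

The matrix $S=\bar B\circ(UOV^\top)$ is supported on $\Omega$, and $\|S\|_F\lesssim1$. By Lemma~\ref{l:had}, it is within $\lesssim\zeta$ of $Q+\sum_{2\le a\le K}s_a\bar U_aO\bar V_a^\top$ in operator norm. Since matrices in the range of $\cP$ have rank at most $2r$,
\begin{equation}\label{cert}
\|\cP S-Q\|_F\lesssim\zeta,\qquad\|\cP^\perp S\|\le1-g/2 .
\end{equation}

Let $\Delta=\hat L-M$, $y=\|B\circ\Delta\|_F$ and $z=\|\cP^\perp\Delta'\|_*$. Lemma~\ref{l:inj} gives $\|\cP\Delta'\|_F\lesssim\|B\circ\cP\Delta'\|_F\lesssim y+z$, and hence $\|\Delta\|_*\lesssim y+z$. Optimality of $\hat L$ and the subgradient inequality for the nuclear norm give
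\[
\tfrac12y^2\le\langle B\circ E,\Delta\rangle-\lambda\langle Q,\Delta'\rangle-\lambda z .
\]
Now write $\langle Q,\Delta'\rangle=\langle S,B\circ\Delta'\rangle+\langle Q-\cP S,\cP\Delta'\rangle-\langle\cP^\perp S,\cP^\perp\Delta'\rangle$. By \eqref{basic} and \eqref{cert},
\[
\tfrac12y^2+\tfrac12\lambda gz\lesssim\lambda y+\lambda(\kappa_1^{-1}+\zeta)(y+z).
\]
By \eqref{scales}, the term in $z$ on the right can be absorbed on the left, so $y^2+\lambda z\lesssim\lambda y$. Thus $y\lesssim\lambda$ and $z\lesssim\lambda$, and $\|\Delta\|_F\le\|\Delta\|_*\lesssim\lambda$.
\end{proof}

The next statement combines Theorems 2.1 and 2.8 of \cite{bbvh} with the spectrum and resolvent universality theorems in Section 2.2 of \cite{bvh}.

\begin{lemma}\label{l:free}
Let $Z=Z_0+\sum_\alpha Z_\alpha$ be a self-adjoint matrix of size at most $N$, where $Z_0$ is deterministic and the $Z_\alpha$ are independent, self-adjoint and centered, with $\|Z_\alpha\|\le R$. Put $\varsigma^2=\|\EE(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Suppose that $\sum_ig_iA_i$, with $g_i$ i.i.d.\ standard Gaussian and $A_i$ self-adjoint, has this covariance. Let $Z_{\rm free}=Z_0\otimes1+\sum_iA_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family with trace $\mathsf t$. There is a universal constant $C$ such that:
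\begin{itemize}
\item[(a)] for $t\ge0$, with probability at least $1-2N\exp(-t)$, every eigenvalue of $Z$ is within
\[
C\{(v\varsigma)^{1/2}(\log N)^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\}
\]
of the spectrum of $Z_{\rm free}$;
\item[(b)] for $\operatorname{Im}z>0$,
\[
\|\EE(Z-z)^{-1}-({\rm id}\otimes\mathsf t)(Z_{\rm free}-z)^{-1}\|\le C\frac{R\varsigma^2+R^3\log N}{(\operatorname{Im}z)^4}+\frac{v^2\varsigma^2}{(\operatorname{Im}z)^5}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:noise}
Let $H_0$ be given by \eqref{H0}, let $x_1=\kappa^C$, and let $Q$ be a function of $(U,V)$ with $\lesssim\zeta^{-2}$ orthonormal columns. W.h.p., for all $x\in[x_0,x_1]$,
\[
H_0(x)\succ0,\qquad\|H_0(x)^{-1}\|\lesssim1,\qquad\|Q^\top H_0(x)^{-1}Q-x^{-1}I\|\le\zeta .
\]
\end{lemma}

\begin{proof}
Condition on $(U,V)$. Replace $e_{ij}$ by the standardized version of $e_{ij}\mathbf 1\{|e_{ij}|\le\log n\}$. W.h.p.\ this changes $H_0(x)$ by at most $1/n$ in norm, which is negligible against the bounds below. Now $\breve\Xi=\sum_\alpha y_\alpha C_\alpha$, where the $y_\alpha$ are the observed entries of $e$ and $G$. They are independent, standardized and bounded by $2\log n$. The $C_\alpha$ are deterministic, and $\|C_\alpha\|\lesssim n^{-1/2}$ because $\mathcal Q$ and $\mathcal Q^\perp$ are contractions.

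Since $\xi$ has identity covariance, $\breve\Xi$ has the same covariance as $\sum_{(i,j)\in\Omega}g_{ij}A_{ij}$, where
\[
A_{ij}=(W_{ij}/\|W\|)^{1/2}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)
\]
and row and column indices are regarded as distinct. For $Z=H_0(x)$, the parameters in Lemma~\ref{l:free} thus satisfy $\varsigma\lk1$ and $v,R\lk n^{-1/2}$.

\medskip\noindent\emph{The free model.}
As in \cite{lehner}, realize $\mathsf s_{ij}=\ell_{ij}+\ell_{ij}^*$ by creation operators on the full Fock space, with $\mathsf t$ the vacuum state. The $\ell_{ij}$ are isometries with orthogonal ranges, and their adjoints annihilate the vacuum. Put $\cL=\sum A_{ij}\otimes\ell_{ij}$ and $\mathcal W=\breve W/\|W\|$. For every vector $a$,
\[
\cL^*\{\diag(a)\otimes1\}\cL=\diag(\mathcal Wa)\otimes1 .
\]
In particular $\cL^*\cL=\Gamma\otimes1$, and so
\[
H_{\rm free}(x)=(\sqrt x-\cL)^*(\sqrt x-\cL).
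\]
Iterating the identity gives $\|\cL^k\|^2=\|\mathcal W^k\mathbf 1\|_\infty$. The rows of $\mathcal W$ have Euclidean norm $\lesssim n^{-1/2}$, and $\|\mathcal W^{k-1}\mathbf 1\|\le\sqrt N$ because $\|\mathcal W\|=1$. Hence $\|\cL^k\|\lesssim1$ uniformly in $k$. For $x\ge x_0$, the series $\sum_{k\ge0}x^{-(k+1)/2}\cL^k$ then converges to $(\sqrt x-\cL)^{-1}$ and has norm $\lesssim1$. Thus $H_{\rm free}(x)^{-1}=(\sqrt x-\cL)^{-1}(\sqrt x-\cL^*)^{-1}$. As $\cL^*$ annihilates every vector tensored with the vacuum,
\begin{equation}\label{freeinv}
H_{\rm free}(x)\succ0,\qquad\|H_{\rm free}(x)^{-1}\|\lesssim1,\qquad({\rm id}\otimes\mathsf t)H_{\rm free}(x)^{-1}=x^{-1}I .
\end{equation}

\medskip\noindent\emph{Transfer to $H_0$.}
Put $\mu=n^{-1/20}$, and take $x$ in a grid of mesh $\mu$ in $[x_0,x_1]$. By Lemma~\ref{l:free}(a) with $t=\log^2n$, the eigenvalues of $H_0(x)$ are within $\lk n^{-1/6}$ of the spectrum of $H_{\rm free}(x)$. With \eqref{freeinv}, this proves the first two claims on the grid.

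Let $\cG=(H_0(x)-{\rm i}\mu)^{-1}$. Lemma~\ref{l:free}(b) and \eqref{freeinv} give $\|\EE\cG-x^{-1}I\|\lk\mu$. Fix real unit vectors $a,b$. Resampling $y_\alpha$ adds $t_\alpha C_\alpha$ to $H_0(x)$, with $|t_\alpha|\lk1$. The new resolvent $\cG'$ satisfies $\cG'-\cG=-t_\alpha\cG C_\alpha\cG+t_\alpha^2\cG C_\alpha\cG'C_\alpha\cG$. Therefore
\[
|a^\top(\cG'-\cG)b|\lk|a^\top\cG C_\alpha\cG b|+\mu^{-2}n^{-1/2}\|C_\alpha\cG b\| .
\]
For all complex vectors $p,q$, the covariance of $\breve\Xi$ gives
\[
\sum_\alpha|p^\top C_\alpha q|^2\lesssim n^{-1}\|p\|^2\|q\|^2,\qquad\sum_\alpha\|C_\alpha q\|^2=q^*\Gamma q\lesssim\|q\|^2 .
\]
By the Efron--Stein inequality, $\operatorname{Var}(a^\top\cG b)\lk n^{-1}\mu^{-6}=n^{-0.7}$. Hence $a^\top\cG b$ deviates from its mean by more than $\mu$ with probability $\lk n^{-0.6}$.

There are $\lk\mu^{-1}\zeta^{-4}=n^{0.054}$ choices of a grid point and a pair of columns of $Q$, so w.h.p.\ no such deviation occurs. Since $\|\cG-H_0(x)^{-1}\|\lesssim\mu$, we obtain on the grid
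\[
\|Q^\top H_0(x)^{-1}Q-x^{-1}I\|\lk\zeta^{-2}\mu=n^{-0.048}.
\]
Finally, $\|\Xi\|\lesssim1$ gives $\|H_0(x)-H_0(x')\|\lesssim|x-x'|$, so all three bounds extend to $[x_0,x_1]$.
\end{proof}

\end{document}
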